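\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{quest}[thm]{Question}

\def\Ex{\mathbb E}
\def\er{\mathbb R}
\def\en{\mathbb N}
\def\Pr{\mathbb P}
\def\ve{\varepsilon}
\def\Var{\mathrm{Var}}
\def\Ent{\mathrm{Ent}}
\def\cale{{\mathcal E}}
\def\calm{{\mathcal M}}

\theoremstyle{definition}
\newtheorem*{xrem}{Remark}

\begin{document}

\title{Duality of moments for unconditional log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every unconditional log-concave vector with a density has an independent
coordinatewise multiplier which makes it comparable to the product exponential vector, in all
moments of all norms and with universal constants. The symmetrized multiplier is dual to the
original vector: up to a universal dilation, its log-Laplace transform is the Cram\'er transform
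of that vector.
\end{abstract}

\section{Introduction}

The weak moments of a symmetric random vector $X$ in $\er^n$ can be recorded either by the norms
$t\mapsto\|\langle t,X\rangle\|_p$ or by the function $\Lambda_X(t)=\log\Ex e^{\langle t,X\rangle}$.
Concentration inequalities, such as those conjectured in \cite{LW}, are expressed through the dual objects
\[
\|y\|_{Z_p(X)}=\sup\{\langle t,y\rangle\colon \|\langle t,X\rangle\|_p\leq 1\},\qquad
\Lambda_X^*(y)=\sup_t(\langle t,y\rangle-\Lambda_X(t)).
\]
In the basic examples these describe the weak moments of another random vector. The standard Gaussian
vector is dual to itself, and the estimates of \cite{Hi,GK} show that the Bernoulli vector and the
product exponential vector $\cale$ are dual to each other. We ask whether this is a general feature of
log-concave vectors, by which we mean here vectors with a density $e^{-V}$, where
$V\colon\er^n\to(-\infty,\infty]$ is convex.

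\begin{quest}
\label{question}
Given a symmetric log-concave vector $X$, is there a random vector $X^\circ$ such that for all
$y\in\er^n$ and $p\geq 2$,
\begin{equation}
\label{duality}
\Lambda_{X^\circ}(y/C)\leq\Lambda_X^*(y)\leq\Lambda_{X^\circ}(Cy)
\quad\mbox{and}\quad
\|\langle y,X^\circ\rangle\|_p\sim p\,\|y\|_{Z_p(X)},
\end{equation}
with universal constants?
\end{quest}

We give a positive answer when $X$ is unconditional, that is, when its law is invariant under changes of
signs of the coordinates. If such a vector has identity covariance, then its weak moments \cite{BN} and
its strong moments \cite{La} are bounded by those of $\cale$, up to a constant. These bounds cannot be
reversed, and we identify the missing factor. For every unconditional log-concave $X$ we construct a
vector $Y$ with positive coordinates, independent of $X$, such that
\begin{equation}
\label{factor}
\big(\Ex\|(X_1Y_1,\ldots,X_nY_n)\|^p\big)^{1/p}\sim(\Ex\|\cale\|^p)^{1/p}
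\end{equation}
for every norm and every $p\geq 1$. Putting random signs on the coordinates of $Y$ gives $X^\circ$. We do
not claim that $X^\circ$ is log-concave.

Section 2 reviews earlier work and states the facts we use. In Section 3 we represent the law of
$(|X_i|)$ as a mixture of monomial perturbations of one log-concave function, in which the exponents are
independent and have a universal distribution. Section 4 derives \eqref{duality} and \eqref{factor} from
this representation.

\subsection*{Notation}
The vector $\ve=(\ve_i)$ consists of independent random signs and is independent of everything else. The
coordinates of $\cale$ are independent with density $2^{-1/2}e^{-\sqrt2|x|}$. We put $\er_+=[0,\infty)$
and $\en=\{0,1,\ldots\}$, and $(e_i)$ is the standard basis. Vectors are multiplied coordinatewise, so
$xy=(x_iy_i)$. For $a\in\er_+^n$ we write $|a|=\sum a_i$ and $x^a=\prod x_i^{a_i}$, and for $a\in\en^n$
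also $a!=\prod a_i!$. The order $\preceq$ on symmetric matrices is the positive semidefinite one.

The letters $C$ and $c$ stand for positive universal constants which may change from line to line. The
relation $A\sim B$ means that $cA\leq B\leq CA$.

\section{Known results}

Lata{\l}a proved that weak domination by $\cale$ implies strong domination.

\begin{thm}[{\cite[Theorem 3.1 and the remark after it]{La}}]
\label{latala}
If $\|\langle t,W\rangle\|_r\leq\|\langle t,\cale\rangle\|_r$ for all $t\in\er^n$ and $r\geq 1$, then for
every norm and $p\geq 1$,
\[
(\Ex\|W\|^p)^{1/p}\leq C\Big(\Ex\|\cale\|+\sup_{\|t\|_*\leq 1}\|\langle t,W\rangle\|_p\Big)
\leq 2C(\Ex\|\cale\|^p)^{1/p}.
\]
\end{thm}

The comparison of weak and strong moments of all log-concave vectors, conjectured in \cite{La}, was
recently established by Zhang \cite{Zg}. Zhao \cite{Zo} showed that if $X$ is centered and log-concave and
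$\Lambda_W\leq\Lambda_X$, then $\Ex\Phi(W)\leq\Ex\Phi(CX)$ for every convex $\Phi$; see also
\cite[Theorem 1.2]{BM}. Thus $\Lambda_X$ determines all strong moments of $X$ up to constants. These
theorems compare given vectors, whereas Question \ref{question} asks for a vector with prescribed moments.

The deterministic model for \eqref{factor} is the theorem of Lozanovskii \cite{Lo}. For an unconditional
norm, every $a\in\er_+^n$ with $|a|=1$ factors as $a=xy$ with $\|x\|=\|y\|_*=1$. One finds $x$ by
maximizing $x^a$ over the positive part of the unit ball, see \cite{OS}. Our construction is a randomized
form of this recipe.

Polarity itself does not produce dual vectors. Klartag \cite{K2} found unconditional convex bodies
$B\subset\er^n$ such that $\Ex\langle X,nU\rangle^2\geq cn^2$, where $X$ and $U$ are independent and
uniform on $B$ and on its polar. An independent vector $X^\circ$ satisfying \eqref{duality} has
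$\Ex\langle X,X^\circ\rangle^2\sim n$.

We will use the Brascamp--Lieb inequality \cite{BL} in the following form.

\begin{thm}
\label{brascamp}
Let $e^{-V_0-V_1}$ be a probability density on $(0,\infty)^n$, where $V_0$ is smooth with positive definite
Hessian and $V_1$ is convex with values in $(-\infty,\infty]$. Then
$\Var(h)\leq\Ex\langle(\nabla^2V_0)^{-1}\nabla h,\nabla h\rangle$ for smooth square integrable $h$.
\end{thm}

We also need two facts about a real log-concave variable $\xi$, see \cite{L0} and \cite{KPB}:
\begin{equation}
\label{onedim}
\exp(\Ex\log|\xi|)\geq c\,\Ex|\xi|,\qquad\mbox{and}\qquad
\Ex\xi^2\leq 2(\Ex\xi)^2\ \mbox{ if }\xi\geq 0.
\end{equation}

\section{Monomial weights}

Let $\calm$ be the class of log-concave functions $f\colon(0,\infty)^n\to\er_+$ which are nonincreasing in
each variable and satisfy $0<\int f<\infty$. Such functions are bounded and decay exponentially. For
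$f\in\calm$ and $k\in\er_+^n$ put
\[
G(k)=\log\int x^kf(x)\,dx,\qquad \Ex_kh=e^{-G(k)}\int h(x)x^kf(x)\,dx,\qquad m_i(k)=\Ex_kx_i.
\]
Let $Q=Q(k)$ be the covariance matrix of $(x_i/m_i(k))_{i\leq n}$ with respect to $\Ex_k$. By
\eqref{onedim} we have $Q_{ii}\leq 1$.

\begin{prop}
\label{basic}
For $f\in\calm$ and $k,a,b\in\er_+^n$,
\begin{gather}
\label{monom}
\prod_i\big(e^{-2}m_i(k)\big)^{a_i}\leq\Ex_kx^a\leq
\prod_i\Big(e^5m_i(k)\frac{k_i+a_i+1}{k_i+1}\Big)^{a_i},
\\
\label{mixed}
|G(k+a+b)-G(k+a)-G(k+b)+G(k)|\leq 4\sqrt{|a||b|},
\\
\label{cov}
Q(k)\preceq\mathrm{diag}(d_i),\quad\mbox{where}\quad
d_i=\frac{1}{k_i+1}+\frac{55}{(k_i+1)^2}\leq\frac{56}{k_i+1}.
\end{gather}
\end{prop}

\begin{proof}
The function $\beta(s)=\min\{4,1/s\}$ satisfies, for $s\geq 0$,
\begin{equation}
\label{beta}
\beta(s)\leq\frac{5}{s+1},\qquad \beta(s)\leq\frac{1}{s+1}+\frac{5}{(s+1)^2}.
\end{equation}
We start from a weighted Poincar\'e inequality of the kind studied in \cite{K1}:
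\begin{equation}
\label{poinc}
\Var_k(h)\leq\sum_i\beta(k_i)\,\Ex_k\big(x_i\partial_ih\big)^2.
\end{equation}
To get it, substitute $x_i=w_i^2$ in the coordinates with $k_i<1/4$. As $f$ is nonincreasing, it remains
log-concave in the new variables. The weight becomes $w_i^{2k_i+1}$ in the substituted coordinates and
stays $x_i^{k_i}$ in the others. Now apply Theorem \ref{brascamp} with $e^{-V_0}$ equal to the weight.

The Hessian of $G$ is the covariance matrix of $(\log x_i)$, so \eqref{poinc} gives
\begin{equation}
\label{hess}
0\preceq\nabla^2G(k)\preceq\mathrm{diag}(\beta(k_i)).
\end{equation}
Since $\log m_i(k)=G(k+e_i)-G(k)$, Taylor's formula yields
$\partial_iG(k)\leq\log m_i(k)\leq\partial_iG(k)+2$. It also yields
\[
\langle\nabla G(k),a\rangle\leq G(k+a)-G(k)\leq
\sum_ia_i\Big(\partial_iG(k)+\int_0^{a_i}\beta(k_i+s)\,ds\Big).
\]
Together with \eqref{beta} this proves \eqref{monom}.

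If $s>0$ and $k'\geq sa$ coordinatewise, then \eqref{hess} implies
\begin{equation}
\label{direction}
\langle\nabla^2G(k')a,a\rangle\leq|a|/s.
\end{equation}
Hence $|\langle\nabla^2G(k+sa+tb)a,b\rangle|\leq\sqrt{|a||b|/(st)}$ by the Cauchy--Schwarz inequality.
Integration over $s,t\in(0,1)$ gives \eqref{mixed}.

Finally, \eqref{poinc} for linear functions reads $Q\preceq\mathrm{diag}(\beta(k_i)(1+Q_{ii}))$. So
$Q_{ii}\leq 2\beta(k_i)$ and $Q\preceq\mathrm{diag}(\beta(k_i)+2\beta(k_i)^2)$, and \eqref{cov} follows from
\eqref{beta}.
\end{proof}

The next estimate shows that the means depend on the exponent in a dimension-free way.

\begin{prop}
\label{increments}
Let $f\in\calm$, $k,a\in\er_+^n$ and $r_j=m_j(k+a)/m_j(k)$. Then
\[
\sum_j(k_j+1)(r_j+r_j^{-1}-2)\leq C|a|.
\]
\end{prop}

\begin{proof}
For $v\in\er^n$, the derivative of $s\mapsto\sum_jv_j\log m_j(k+sa)$ is the covariance, with respect to
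$\Ex_{k+sa}$, of $\sum_jv_jx_j/m_j(k+sa)$ and $\sum_ia_i\log x_i$. By \eqref{cov} and \eqref{direction} it
is at most
\[
\Big(\sum_j\frac{56v_j^2}{k_j+1}\Big)^{1/2}\Big(\frac{|a|}{s}\Big)^{1/2}.
\]
Integrating over $s\in(0,1)$ and choosing $v_j=(k_j+1)\log r_j$ we obtain
\[
\sum_j(k_j+1)\log^2r_j\leq 224|a|.
\]
This handles the indices with $1/L<r_j<L$, where $L=2e^8$.

Let $b_j=(k_j+1)r_j/L$ if $r_j\geq L$, and $b_j=0$ otherwise. On the support of $b$ we have
$(k_j+b_j+1)/(k_j+1)\leq 2r_j/L$. So \eqref{mixed} and \eqref{monom} give
\[
4\sqrt{|a||b|}\geq\log\frac{\Ex_{k+a}x^b}{\Ex_kx^b}\geq
\sum_jb_j\log\frac{e^{-2}r_j}{2e^5r_j/L}=|b|,
\]
that is, $|b|\leq 16|a|$.

Similarly, let $b'_j=(k_j+1)/(Lr_j)$ if $r_j\leq 1/L$, and $b_j'=0$ otherwise. On the support of $b'$ we
have $(k_j+a_j+b'_j+1)/(k_j+a_j+1)\leq 2/(Lr_j)$. Therefore
$\log(\Ex_kx^{b'}/\Ex_{k+a}x^{b'})\geq|b'|$, and again $|b'|\leq 16|a|$. The remaining indices thus
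contribute at most $L(|b|+|b'|)\leq 32L|a|$.
\end{proof}

Fix $N=2\cdot 10^6$. Let $K=(K_1,\ldots,K_n)$ have independent coordinates with $\Pr(K_i=l)$ proportional
to $2^{-l}(l+1)^{-N}$ for $l\in\en$, and write $\rho(k)=\Pr(K=k)$. Comparing consecutive terms we see that
\begin{equation}
\label{tails}
2^{-N-1}\leq\frac{\Pr(K_1\geq l+1)}{\Pr(K_1\geq l)}\leq\frac12,\qquad l\in\en.
\end{equation}
The factor $(l+1)^{-N}$ makes this distribution strictly log-convex. This is what absorbs the second order
terms in the following computation.

\begin{prop}
\label{logconvex}
Let $f\in\calm$ and let $\Omega$ be the interior of $\{f>0\}$. The function
\[
\Psi_f(x)=\sum_{k\in\en^n}\rho(k)e^{-G(k)}x^k
\]
is finite on $\Omega$, and $\log\Psi_f$ is convex and nondecreasing there.
\end{prop}

\begin{proof}
Monotonicity is clear. Since $\int\Psi_ff=1$, the series converges almost everywhere in $\Omega$. By
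monotonicity it converges near every point of $\Omega$, so it may be differentiated termwise.

Write $\Psi_f(x)=\sum_k\gamma(k)x^k/k!$. The derivative $\partial_i$ replaces $\gamma(k)$ by
$\gamma(k+e_i)$. By the Cauchy--Schwarz inequality, the required bound
$(\partial_v\Psi_f)^2\leq\Psi_f\,\partial_v^2\Psi_f$ follows if for every $k$,
\[
\Big(\sum_iv_i\gamma(k+e_i)\Big)^2\leq\gamma(k)\sum_{i,j}v_iv_j\gamma(k+e_i+e_j).
\]
So it is enough to show that the matrix with entries
\[
\Gamma_{ij}=\frac{\gamma(k)\gamma(k+e_i+e_j)}{\gamma(k+e_i)\gamma(k+e_j)}-1
\]
is positive semidefinite. From $\gamma(k)=k!\rho(k)e^{-G(k)}$ we get
\begin{equation}
\label{Gamma}
\Gamma_{ij}=\frac{1+\delta_{ij}\theta_i}{1+Q_{ij}}-1
=\delta_{ij}\frac{\theta_i}{1+Q_{ii}}-Q_{ij}+\frac{Q_{ij}^2}{1+Q_{ij}},
\end{equation}
where, with $u_i=1/(k_i+1)$,
\[
\theta_i=(1+u_i)\Big(1+\frac{1}{(k_i+1)(k_i+3)}\Big)^N-1\geq u_i+\frac N3u_i^2.
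\]
As $0\leq Q_{ii}\leq\min\{1,56u_i\}$, we have $\theta_i/(1+Q_{ii})\geq u_i+(N/6-56)u_i^2$.

We next bound the last term of \eqref{Gamma}. By \eqref{monom}, $1+Q_{ij}\geq e^{-4}\geq 1/55$. By
\eqref{cov}, the matrix $(Q_{ij}/\sqrt{d_id_j})$ has operator norm at most $1$, so
$\sum_jQ_{ij}^2/(d_id_j)\leq 1$ for each $i$. Hence
\[
\Big|\sum_{i,j}\frac{Q_{ij}^2}{1+Q_{ij}}v_iv_j\Big|\leq
55\sum_{i,j}\frac{Q_{ij}^2}{d_id_j}\cdot\frac{d_i^2v_i^2+d_j^2v_j^2}{2}
\leq 55\cdot 56^2\sum_iu_i^2v_i^2.
\]
We use \eqref{cov} for the middle term of \eqref{Gamma}. The terms linear in $u_i$ cancel, and
\[
\Gamma\succeq\big(N/6-56-55-55\cdot 56^2\big)\,\mathrm{diag}(u_i^2)\succeq 0.\qedhere
\]
\end{proof}

We can now prove the representation. It amounts to solving a Schr\"odinger system with the kernel $x^k$.
The idea of solving such a system inside a class of convex potentials comes from the proof of Caffarelli's
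theorem by Fathi, Gozlan and Prodhomme \cite{FGP}.

\begin{thm}
\label{represent}
For every probability density $g\in\calm$ there is $f\in\calm$ such that
\[
g(x)=\sum_{k\in\en^n}\rho(k)\frac{x^kf(x)}{\int z^kf(z)\,dz}\quad\mbox{almost everywhere}.
\]
\end{thm}

\begin{proof}
Let $\Omega$ be the interior of $\{g>0\}$. Consider the convex nondecreasing functions
$\phi\colon\Omega\to\er$ with $\int|\phi|g<\infty$. Each of them is bounded below, and $ge^{-\phi}$,
extended by zero outside $\Omega$, belongs to $\calm$. Let $G_\phi$ be the corresponding function $G$ and put
\[
J(\phi)=\int\phi g+\Ex G_\phi(K).
\]
We first show that $J$ is finite and attains its infimum. Adding a constant to $\phi$ does not change $J$,
so we may assume that $\inf\phi=0$. Let $s=\int\phi g$. Below, $C(g)$ denotes constants depending on $g$.

Put $\mathbf 1=(1,\ldots,1)$ and fix $\delta\in(0,1)$ with $2\delta\mathbf 1\in\Omega$. Then $g$ is bounded
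away from zero on $(0,2\delta]^n$. Integrating $\phi g$ over $[\delta,2\delta]^n$ shows that
$\phi(\delta\mathbf 1)\leq C(g)s$. Since $\phi(t\mathbf 1)\to 0$ as $t\to 0$, convexity gives $\phi\leq 1$
on the cube $(0,\delta/(1+\phi(\delta\mathbf 1))]^n$. Integration over this cube yields the lower bound in
\begin{equation}
\label{apriori}
-C(g)(1+|k|)\log(2+s)\leq G_\phi(k)\leq C(g)(1+|k|)^2.
\end{equation}
The upper bound follows from $\phi\geq 0$ and \eqref{monom} for $g$. Thus $J(\phi)$ is finite and at least
$s-C(g)\log(2+s)$.

Along a normalized minimizing sequence $(\phi_j)$ the integrals $\int\phi_jg$ are therefore bounded. As
$0\leq\phi_j(x)\int_{z\geq x}g\leq\int\phi_jg$, the sequence is locally bounded on $\Omega$. A subsequence
converges locally uniformly to a convex nondecreasing function $\phi\geq 0$. By dominated convergence
$G_{\phi_j}(k)\to G_\phi(k)$ for each $k$, and by \eqref{apriori} also
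$\Ex G_{\phi_j}(K)\to\Ex G_\phi(K)$. Fatou's lemma now shows that $\phi$ minimizes $J$.

Let $f=ge^{-\phi}$ and $\psi=\log\Psi_f$. By the definition of $\Psi_f$,
\[
\int e^{\psi-\phi}g=1,\qquad
\Ex e^{G_\psi(K)-G_\phi(K)}=\int\Psi_fe^{-\psi}g=1.
\]
Proposition \ref{logconvex} and the first identity show that $\psi$ belongs to our class. Jensen's
inequality, applied to both identities, gives $J(\psi)\leq J(\phi)$, with strict inequality unless
$\psi=\phi$ almost everywhere. By minimality $\psi=\phi$, which means that $g=f\Psi_f$.
\end{proof}

The benefit of independent exponents is the following concentration property.

\begin{prop}
\label{conc}
Let $F\colon\en^n\to\er$ and $r_j(k)=e^{F(k+e_j)-F(k)}$. Suppose that $\Ex e^{2|F(K)|}<\infty$ and
\[
\sum_j(k_j+1)\big(r_j(k)+r_j(k)^{-1}-2\big)\leq M\quad\mbox{for all }k\in\en^n.
\]
Then $\Ex e^{\lambda(F(K)-\Ex F(K))}\leq e^{CM\lambda^2}$ for $|\lambda|\leq 1$.
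\end{prop}

\begin{proof}
Recall that $\Ent(\xi)=\inf_{s>0}\Ex(\xi\log(\xi/s)-\xi+s)$ for $\xi\geq 0$, and that the integrand is
nonnegative. Let $\eta$ be a standard exponential variable. The Gaussian logarithmic Sobolev inequality,
applied to radial functions in the plane, gives $\Ent(H(\eta)^2)\leq 4\Ex\,\eta H'(\eta)^2$.

Put $s_l=-\log\Pr(K_1\geq l)$. We may assume that $K_1=l$ exactly when $\eta\in[s_l,s_{l+1})$. By
\eqref{tails} these intervals have lengths between $\log 2$ and $C$. Given $h\colon\en\to\er$, let $H$ be
the continuous function which equals $h(l)$ on the left half of the $l$-th interval and is affine on its
right half. The left half carries at least half of the probability of the interval, so
\[
\Ent(h(K_1)^2)\leq 2\Ent(H(\eta)^2)\leq C\,\Ex(K_1+1)\big(h(K_1+1)-h(K_1)\big)^2.
\]
Tensorization of entropy now gives
\[
\Ent(e^{\lambda F(K)})\leq C\,\Ex\, e^{\lambda F(K)}\sum_j(K_j+1)\big(r_j(K)^{\lambda/2}-1\big)^2
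\leq CM\lambda^2\,\Ex e^{\lambda F(K)},
\]
because $(r^{\lambda/2}-1)^2\leq\lambda^2(r+r^{-1}-2)$ for $|\lambda|\leq 1$. We finish by Herbst's
argument \cite[Chapter 5]{Le}: the function $\lambda^{-1}\log\Ex e^{\lambda F(K)}$ tends to $\Ex F(K)$ at
zero, and its derivative is at most $CM$.
\end{proof}

\section{Unconditional case}

Throughout this section $X$ is an unconditional log-concave vector in $\er^n$ with a density, and
$R=(|X_1|,\ldots,|X_n|)$. The density $g$ of $R$ belongs to $\calm$. Take $f$ from Theorem
\ref{represent}. We may then construct $R$ and $K$ so that $\Ex(h(R)\mid K)=\Ex_Kh$. Define
\[
y_i(k)=\frac{k_i+1}{m_i(k)},\qquad Y=y(K'),\qquad X^\circ=\ve Y,
\]
where $K'$ is a copy of $K$ independent of $X$ and $K$. Everything will follow from the fact that the mixed
moments of $R$ and $Y$ are reciprocal.

\begin{thm}
\label{moments}
For every $a\in\en^n$,
\[
c^{|a|}a!\leq\Ex R^a\,\Ex Y^a\leq C^{|a|}a!.
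\]
\end{thm}

\begin{proof}
By \eqref{monom} and the Cauchy--Schwarz inequality,
\[
e^{2|a|}\Ex R^a\,\Ex Y^a\geq\Ex\, m(K)^a\,\Ex\, y(K)^a\geq\prod_i\big(\Ex(K_i+1)^{a_i/2}\big)^2.
\]
By \eqref{tails}, $\Ex(K_1+1)^{l/2}\geq l^{l/2}\Pr(K_1\geq l)\geq c^l\sqrt{l!}$. This proves the lower bound.

For the upper bound let $F(k)=\log\Ex_kx^{2a}=G(k+2a)-G(k)$. Then
\[
e^{F(k+e_j)-F(k)}=\frac{m_j(k+2a)}{m_j(k)}.
\]
By \eqref{mixed} we have $|F(k)-F(0)|\leq 4\sqrt{2|a||k|}$, so $F(K)$ has all exponential moments.
Propositions \ref{increments} and \ref{conc}, the latter with $\lambda=1/2$ and $\lambda=-1$, give
\begin{equation}
\label{reverse}
\Ex e^{F(K)/2}\,\big(\Ex e^{-F(K)}\big)^{1/2}\leq e^{C|a|}.
\end{equation}

We have $\Ex R^a=\Ex(\Ex_Kx^a)\leq\Ex e^{F(K)/2}$. The upper estimate in \eqref{monom}, with $2a$ in place
of $a$, can be written as
\[
y(k)^a\leq e^{5|a|}e^{-F(k)/2}\prod_i(k_i+2a_i+1)^{a_i}.
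\]
By \eqref{tails}, $\|K_1+2l+1\|_{2l}\leq Cl$ for $l\geq 1$. Since $l^l\leq e^ll!$, the Cauchy--Schwarz
inequality yields $\Ex Y^a\leq C^{|a|}a!\,(\Ex e^{-F(K)})^{1/2}$. It remains to apply \eqref{reverse}.
\end{proof}

We now prove the factorization \eqref{factor}.

\begin{thm}
\label{strong}
For every norm on $\er^n$ and $p\geq 1$,
\[
c(\Ex\|\cale\|^p)^{1/p}\leq(\Ex\|XY\|^p)^{1/p}\leq C(\Ex\|\cale\|^p)^{1/p}.
\]
\end{thm}

\begin{proof}
For an unconditional vector $W$ with finite moments,
\begin{equation}
\label{series}
\frac{\Ex\langle t,W\rangle^{2l}}{(2l)!}=\sum_{|a|=l}t^{2a}\frac{\Ex W^{2a}}{(2a)!},\qquad
\Ex e^{\langle t,W\rangle}=\sum_{a\in\en^n}t^{2a}\frac{\Ex W^{2a}}{(2a)!}.
\end{equation}
As $\Ex\cale^{2a}=2^{-|a|}(2a)!$, Theorem \ref{moments} gives
$\|\langle t,XY\rangle\|_r\leq C\|\langle t,\cale\rangle\|_r$ for even integers $r$. This extends to all
$r\geq 1$ because $\|\langle t,\cale\rangle\|_{2r}\leq C\|\langle t,\cale\rangle\|_r$. The upper bound now
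follows from Theorem \ref{latala}.

The function $H(z)=\Ex\|\ve z\|^p$ is convex and even in each variable, hence nondecreasing on $\er_+^n$.
We use conditional Jensen's inequality, then the symmetry between $K$ and $K'$, and then the inequality
between the arithmetic and geometric means:
\begin{align*}
\Ex\|XY\|^p=\Ex H(RY)&\geq\Ex H\big(m(K)y(K')\big)\\
&\geq\Ex H\Big(\frac{m(K)y(K')+m(K')y(K)}{2}\Big)\\
&\geq\Ex H\Big(\big(\sqrt{(K_i+1)(K_i'+1)}\big)_{i\leq n}\Big).
\end{align*}
The coordinates of the last vector are independent and at least $1$. By \eqref{tails}, each of them exceeds
$s\geq 1$ with probability at least $\Pr(K_1\geq\lfloor s\rfloor)^2\geq e^{-Cs}$. So they stochastically
dominate the variables $c|\cale_i|$, which gives the lower bound.
\end{proof}

\begin{xrem}
The vector $Y$ is the largest possible multiplier as far as weak moments are concerned. Let $Z$ be
independent of $X$, with $\|\langle t,XZ\rangle\|_p\leq\|\langle t,\cale\rangle\|_p$ for all $t$ and $p$.
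Given $a$ with $|a|=l$, let $t$ be the indicator of its support. Then
$\|\langle t,\cale\rangle\|_{2l}\leq Cl$, and \eqref{series} gives
$\Ex X^{2a}\,\Ex Z^{2a}\leq C^l(2a)!$. Hence $\Ex Z^{2a}\leq C^l\,\Ex Y^{2a}$, and
$\|\langle v,\ve Z\rangle\|_{2l}\leq C\|\langle v,X^\circ\rangle\|_{2l}$ for all $v$ and $l\geq 1$.
\end{xrem}

The next theorem answers Question \ref{question} for unconditional vectors.

\begin{thm}
\label{dual}
For all $v\in\er^n$ and $p\geq 2$,
\[
\Lambda_{X^\circ}(v/C)\leq\Lambda_X^*(v)\leq\Lambda_{X^\circ}(Cv),\qquad
\|\langle v,X^\circ\rangle\|_p\sim p\,\|v\|_{Z_p(X)}.
\]
\end{thm}

\begin{proof}
We begin with the lower bounds for $X^\circ$. Theorem \ref{moments} and the inequality
$(2a)!\leq 4^{|a|}a!^2$ give
\[
\Big(\frac{\Ex X^{2a}}{(2a)!}\cdot\frac{\Ex Y^{2a}}{(2a)!}\Big)^{1/2}\geq\frac{c^{|a|}}{a!}.
\]
Put $\sigma=\sum_i|t_iv_i|$. The Cauchy--Schwarz inequality, applied to the sums in \eqref{series}, yields
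\[
\Ex e^{\langle t,X\rangle}\,\Ex e^{\langle v,X^\circ\rangle}\geq e^{2c\sigma},\qquad
\Ex\langle t,X\rangle^{2l}\,\Ex\langle v,X^\circ\rangle^{2l}\geq
\Big(\frac{(2l)!}{l!}(c\sigma)^l\Big)^2\geq(cl\sigma)^{2l}.
\]
The first estimate shows that $\Lambda_X^*(2cv)\leq\Lambda_{X^\circ}(v)$. The second one, with
$l=\lfloor p/2\rfloor$, shows that $\|\langle v,X^\circ\rangle\|_p\geq cp\|v\|_{Z_p(X)}$.

For the upper bounds we may assume that $\Ex R_i=1$ for all $i$. Indeed, we will use only Theorem
\ref{moments}, and both it and the assertion are preserved when $X_i$ and $Y_i$ are multiplied by
reciprocal numbers. Estimate \eqref{monom} for the function $g$ and $k=0$ gives
$c^{|a|}\leq\Ex R^a\leq C^{|a|}a!$. By Theorem \ref{moments} also $\Ex Y^a\leq C^{|a|}a!$. So
\eqref{series} implies
\begin{equation}
\label{local}
\Lambda_X(t),\ \Lambda_{X^\circ}(t)\leq C\sum_it_i^2\quad\mbox{if }\max_i|t_i|\leq c.
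\end{equation}
Fix $v$ with $\Lambda_X^*(v)<\infty$. Testing the definition of $\Lambda_X^*$ with a small universal
multiple of $(\mathrm{sgn}(v_i)\min\{|v_i|,1\})_{i\leq n}$ we get
\begin{equation}
\label{count}
\sum_i\min\{v_i^2,1\}\leq C\Lambda_X^*(v).
\end{equation}

We claim that
\begin{equation}
\label{tilt}
\Ex R^a\geq c^{|a|}|v^a|\,e^{-\Lambda_X^*(v)}\quad\mbox{for all }a\in\en^n.
\end{equation}
The point $v/2$ is interior to the support of $X$, so the supremum defining $\Lambda_X^*(v/2)$ is attained
at some $t$. The set $\{\Lambda_X<\infty\}$ is open, since integrable log-concave functions decay
exponentially. Thus $\nabla\Lambda_X(t)=v/2$. Let $\nu$ have density
$e^{\langle t,x\rangle-\Lambda_X(t)}$ with respect to the law of $X$. This measure is log-concave, has mean
$v/2$, and has relative entropy $\Lambda_X^*(v/2)\leq\Lambda_X^*(v)$. By Jensen's inequality,
\[
\log\Ex R^a\geq\sum_ia_i\int\log|x_i|\,d\nu-\Lambda_X^*(v),
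\]
and \eqref{tilt} follows from \eqref{onedim}.

Theorem \ref{moments} and \eqref{tilt} give $|v^a|\,\Ex Y^a/a!\leq C^{|a|}e^{\Lambda_X^*(v)}$. Let
$I=\{i\colon|v_i|>1\}$ and write $v=v'+v''$, where $v'$ is the restriction of $v$ to $I$. For a
sufficiently large universal $A$,
\[
\Ex e^{\langle v',X^\circ\rangle/A}\leq e^{\Lambda_X^*(v)}\sum_{a\in\en^I}2^{-|a|}
=2^{\#I}e^{\Lambda_X^*(v)},
\]
and $\Lambda_{X^\circ}(v''/A)\leq\sum_{i\notin I}v_i^2$ by \eqref{local}. Convexity and \eqref{count} now
give $\Lambda_{X^\circ}(v/(2A))\leq C\Lambda_X^*(v)$. Since $\Lambda_{X^\circ}$ is convex and vanishes at
zero, the last constant may be moved inside, so $\Lambda_{X^\circ}(v/C)\leq\Lambda_X^*(v)$.

It remains to bound the moments from above. The inequality $|s|^p\leq(p/e)^pe^{|s|}$ shows that a symmetric
variable $\xi$ with $\Ex e^\xi\leq e^p$ satisfies $\|\xi\|_p\leq 2p$. Let $\|v\|_{Z_p(X)}\leq 1$, and take
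$t$ with $q=\max\{p,\Lambda_X(t)\}<\infty$. Then $\Lambda_X(pt/q)\leq p$, so
$\langle t,v\rangle\leq\|\langle t,X\rangle\|_p\leq 2q$. It follows that $\Lambda_X^*(v/2)\leq p$.
Therefore $\Lambda_{X^\circ}(v/C)\leq p$, and $\|\langle v,X^\circ\rangle\|_p\leq Cp$.
\end{proof}

The dual of a subspace of $L_p$ is a priori only a quotient of $L_{p/(p-1)}$. For the subspaces spanned by
our vectors it is again isomorphic to a subspace of $L_p$.

\begin{cor}
Let $X$ be an unconditional log-concave vector with a density and let $p\geq 2$. The dual of the linear span
of $X_1,\ldots,X_n$ in $L_p$ is $C$-isomorphic to a subspace of $L_p$. Moreover, for all $t\in\er^n$,
\[
\big(\Ex\|tX\|_{Z_p(X)}^p\big)^{1/p}\sim\frac{\|t\|_2}{\sqrt p}+\|t\|_\infty.
\]
\end{cor}

\begin{proof}
By Theorem \ref{dual} the required embedding is $v\mapsto p^{-1}\langle v,X^\circ\rangle$. Fubini's theorem
shows that the left-hand side is comparable to $p^{-1}\|\langle t,XY\rangle\|_p$. Theorem \ref{strong}
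extends to seminorms by approximation, so this is comparable to $p^{-1}\|\langle t,\cale\rangle\|_p$.
Finally, $\|\langle t,\cale\rangle\|_p\sim\sqrt p\|t\|_2+p\|t\|_\infty$ by \cite{GK}.
\end{proof}

The case $t=(1,\ldots,1)$ of the last estimate was studied in \cite{LZ}.

\begin{xrem}
Our argument leaves Question \ref{question} open for vectors which are not unconditional. We also do not
know whether $X^\circ$ can be replaced by a log-concave vector with comparable weak moments.
\end{xrem}

\end{document}
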